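# How Fast Can Small Bounded Noise Be Removed from an Unknown Anosov Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orbit of an unknown transitive $C^s$ Anosov flow ($s\ge2$ an integer), on a known manifold of dimension $d+1$, is observed at times $1,\dots,m$ with small, bounded, independent errors of mean zero. A filter is constructed whose mean square error is, up to logarithmic factors, at most $m^{-2s/(2s+2d)}$ on average over the SRB measure, and at most $m^{-2s/(2s+3d)}$ on every orbit. For Anosov diffeomorphisms in dimension $d$, the same method attains the regression rate $m^{-2s/(2s+d)}$. It is shown that if the errors have a suitably smooth density, then none of the three exponents can be improved in any neighborhood of a smooth volume-preserving system. In this setting, therefore, flows are harder to denoise than maps, and the worst orbit of a flow is harder than a typical one.

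## 1 Introduction

Is a chaotic flow harder to denoise than a chaotic map? Suppose that an orbit of an unknown system $F$ is to be recovered from
$$y_n=x_n+e_n,\qquad x_n=F^n(x),\qquad 1\le n\le m. \tag{1}$$
For small bounded errors, consistent filters were found by Lalley [9] for hyperbolic diffeomorphisms, and by Lalley [10] and Lalley and Nobel [11] for expansive maps; see also the survey [12]. Time-1 maps of hyperbolic flows are not expansive, and [10] treats them by a separate algorithm. That paper suggests that the two cases may differ significantly. It also raises the distinction between recovering every orbit and recovering most orbits.

We show that both distinctions appear in the optimal *rate* of convergence. We know of no earlier rate for flows in this problem. Work on spline denoising of flows [14] and on minimax estimation of vector fields [16] obtains convergence by letting the sampling interval shrink. Here the interval is fixed, and accuracy comes only from recurrence.

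Throughout, $M\subset\mathbb R^D$ is a known compact connected $C^\infty$ manifold without boundary, and $s\ge2$ is an integer.

**Definition 1.** An *Anosov system* $F$ is either a transitive $C^s$ Anosov diffeomorphism of $M$ (a *map*), or the time-1 map of a transitive Anosov flow generated by a $C^s$ vector field (a *flow*). Put $d=\dim M$ for maps and $d=\dim M-1$ for flows. Norms and neighborhoods of flows refer to their vector fields. The SRB measure is denoted by $\mu_F$.

**Definition 2.** A *filter* assigns estimates $\hat x_1,\dots,\hat x_m$ to the data (1), for each $m$. Its *risks* are
$$R_m(F,x)=\frac1m\sum_{n=1}^mE|\hat x_n-x_n|^2,$$
$$R^{\rm typ}_m(F)=\int R_m(F,x)\,d\mu_F(x),\qquad R_m^{\max}(F)=\sup_xR_m(F,x).$$

Set
$$\alpha_k=\frac{2s}{2s+kd},\qquad k=1,2,3.$$
Near a smooth volume-preserving system, and for small bounded noise with a regular density, Theorems 1 and 2 show that the best rates are the following, up to logarithmic factors.

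| | typical orbit | worst orbit |
|---|---|---|
| maps | $m^{-\alpha_1}$ | $m^{-\alpha_1}$ |
| flows | $m^{-\alpha_2}$ | $m^{-\alpha_3}$ |

The first row is Stone's rate for nonparametric regression [17], and serves as a benchmark. The main result is the second row.

The exponents have an informal explanation. Learning the dynamics to accuracy $\varepsilon$ adds about $\varepsilon^{-d/s}/m$ to the risk. For a map, the fitted orbit then has squared error $\varepsilon^2$. For a flow, the fitted orbit follows the right curve, but its clock drifts. In $L$ steps the drift is typically $\varepsilon\sqrt L$ and at worst $\varepsilon L$, while resetting the clock every $L$ steps adds $1/L$ to the risk. The best choice of $L$ gives squared errors $\varepsilon$ and $\varepsilon^{2/3}$, respectively. Balancing $\varepsilon^{2/k}$ against $\varepsilon^{-d/s}/m$ gives $\alpha_k$.

Below, $C,c,\lambda$ denote positive constants that may change from line to line. They never depend on $m$, $\varepsilon$ or $x$.

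## 2 Time Changes

The obstruction to fast filtering of a flow is uncertainty about its speed. It remains even when the curve traced by the orbit is known exactly. Call a probability density *regular* if its square root is $C^1$ and compactly supported.

**Theorem 1.** *Let the errors be i.i.d. with a regular density. Let $\mathcal U$ be a $C^s$ neighborhood, among Anosov systems, of a $C^\infty$ Anosov system $F_0$ that preserves a smooth volume. There is $c>0$ such that, for all large $m$ and every filter,*
$$\sup_{F\in\mathcal U}R_m^{\rm typ}(F)\ge c\,m^{-\alpha_1}\qquad\text{(maps)},\tag{2}$$
$$\sup_{F\in\mathcal U}R_m^{\rm typ}(F)\ge c\,m^{-\alpha_2}/\log^2m\qquad\text{(flows)},\tag{3}$$
$$\sup_{F\in\mathcal U}R_m^{\max}(F)\ge c\,m^{-\alpha_3}/\log^3m\qquad\text{(flows)}.\tag{4}$$
*Moreover, for every filter there is a single $F\in\mathcal U$ for which the risk in (2), or each of the risks in (3) and (4), fails to be $O(m^{-\alpha_k}/\log^4m)$, with the corresponding $k$.*

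The proof occupies the rest of this section.

**Effective rank.** If $A$ is a linear map from $\mathbb R^K$ to a Hilbert space, with singular values $a_j$, put
$$\mathfrak d(A)=\sum_j\frac{a_j^2}{1+a_j^2}.$$
The min-max principle gives the following properties.

- If $\|A'v\|\le C\|Av\|$ for all $v$, with $C\ge1$, then $\mathfrak d(A')\le C^2\mathfrak d(A)$.
- Deleting rows or columns of a matrix does not increase $\mathfrak d$.
- $|\mathfrak d(A)-\mathfrak d(A')|\le K\|A-A'\|$.
- $\mathfrak d(A)\le\operatorname{rank}A'+\|A-A'\|_{HS}^2$, where $HS$ denotes the Hilbert-Schmidt norm.

Let $\theta\in[-1,1]^K$ have i.i.d. coordinates with a fixed regular density. The next lemma is a form of the van Trees inequality [7].

**Lemma 1.** *Suppose that $\xi(\theta)+e$ is observed, where $e$ is independent of $\theta$ and consists of independent blocks whose densities come from a fixed finite set of regular densities. Suppose that $\xi$ is $C^1$ and $|D\xi(\theta)v|\le C\|Av\|$ for all $\theta,v$. Then, for every linear map $B$ and every estimator $\hat S$,*
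$$E\|\hat S-B\theta\|^2\ge c\operatorname{tr}\big[B(I+A^*A)^{-1}B^*\big],$$
*with $c$ independent of $K$ and of the number of blocks.*

*Proof.* Projecting onto the convex set $B[-1,1]^K$, we may assume that $\hat S=B\hat\theta$ with $\hat\theta$ bounded. Let $U$ be the $\theta$-gradient of the logarithm of the joint density of $\theta$ and the data. Its prior and likelihood parts are orthogonal, so $EUU^*\le C(I+A^*A)$. Integration by parts gives $E(\hat\theta-\theta)U^*=I$. By the Cauchy-Schwarz inequality, $E(\hat\theta-\theta)(\hat\theta-\theta)^*\ge(EUU^*)^{-1}$. ∎

**The perturbations.** Let $\mathcal B$ be a small closed ball about $0$ in the Banach space of $C^s$ functions on $\mathbb R^d$ that vanish outside $[0,1]^d$. To each $g\in\mathcal B$ we attach a system $F_g\in\mathcal U$. Write $\mu$ for the normalized invariant volume of $F_0$.

For a map, take a chart containing the cube. Let $h_g$ add $g(q)$ to the first coordinate of $q$, and be the identity elsewhere. Put $F_g=h_gF_0h_g^{-1}$. Its SRB measure is $(h_g)_*\mu$.

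For a flow $\phi_t$ with vector field $V_0$, take a transversal disc $\Sigma$ with coordinates containing the cube, and an embedded flow box $\{\phi_uq:q\in\Sigma,\ 0\le u\le u_0\}$ with $u_0\le1$. Let $\chi\ge0$ be smooth, with integral $1$ and support in $(u_0/3,2u_0/3)$. Put
$$r_g(\phi_uq)=1+\chi(u)g(q),$$
and $r_g=1$ outside the box. We may assume that $1/2\le r_g\le2$. Let $F_g$ be the time-1 map of $V_0/r_g$. Its SRB measure is proportional to $r_g\mu$, and so is at least $\mu/4$.

For $k=1,2,3$, corresponding to (2), (3), (4), set
$$L=\lceil m^{\alpha_k}\rceil,\qquad\eta=(L/m)^{1/d},\qquad\varepsilon=c_0\eta^s\asymp L^{-k/2}.\tag{5}$$
Choose $K\asymp m/L$ disjoint balls of radius $\eta$ in the cube, with centers $q_i$. Fix a smooth function $0\le\zeta\le1$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Put $\zeta_i(q)=\zeta((q-q_i)/\eta)$.

Fix any $g_0$ in the interior of $\mathcal B$, and let
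$$g_\theta=g_0+\varepsilon\sum_{i=1}^K\theta_i\zeta_i.$$
If $c_0$ is small, all the $g_\theta$ lie in any prescribed neighborhood of $g_0$. Write $F_\theta,h_\theta,r_\theta$ for the associated objects. We prove (2)–(4) with the supremum replaced by the average over $\theta$.

*Proof of (2).* Let $z$ have law $\mu$, put $z_n=F_0^nz$, and reveal $z$ to the filter. The signal is $x_n=h_\theta(z_n)$. Define $(Av)_n=\varepsilon\sum_iv_i\zeta_i(z_n)$.

When $z_n$ is in the cube, the first coordinate of $x_n$ is a known number plus $(A\theta)_n$. This coordinate extends from the cube to a Lipschitz function on $\mathbb R^D$. Hence Lemma 1, with $B=A$, bounds the average risk below by $cE\mathfrak d(A)/m$.

The columns of $A$ are orthogonal, with squared lengths $\varepsilon^2\sum_n\zeta_i(z_n)^2$. These have mean $\asymp\varepsilon^2m/K\asymp1$. By exponential decay of correlations for Lipschitz functions [4], the lag-$n$ covariance of $\zeta_i^2$ is at most $C\min(K^{-1},\eta^{-2}e^{-\lambda n})$. The variance of each squared length is therefore at most $C\varepsilon^4(m/K)\log m$, which tends to $0$. Thus $E\mathfrak d(A)\ge cK$, and (2) follows. ∎

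We turn to flows. Define $Z_i(\phi_uq)=\chi(u)\zeta_i(q)$ in the box, and $Z_i=0$ elsewhere. Given an initial point $x$, put
$$(Av)(t)=\varepsilon\sum_iv_i\int_0^tZ_i(\phi_ux)\,du,\qquad t\ge0.$$
Write $A_I$ for this operator with values in $L^2(I)$.

The function $Av$ is monotone during each passage through the middle third of the box. It vanishes before the first such passage, and it is constant on the gaps between passages, which have length at least $2u_0/3$. Comparing $Av(t)$ with its values on the adjacent gaps gives
$$|Av(t)|^2\le C\int_{(t-1)^+}^{t+1}|Av(u)|^2\,du.\tag{6}$$

**Lemma 2.** *For every $x$ and every filter,*
$$E_\theta R_m(F_\theta,x)\ge \frac cm\,\mathfrak d(A_{[0,m/2]})-C\Big(\varepsilon^{5/3}+\frac1m\Big).$$

*Proof.* Let $T(t)=\int_0^tr_{g_0}(\phi_ux)\,du$. Then $x_n=\phi_{\tau_n}x$, where $\tau_n=\tau_n(\theta)$ solves
$$T(\tau_n)+A\theta(\tau_n)=n.$$
The gaps between successive $\tau_n$ lie in $[1/2,2]$. Put $t_-=\min_\theta\tau_m$ and $t_+=1+\max_\theta\tau_m$. Then $t_-\ge m/2$ and $t_+-t_-\le C\varepsilon m+1$.

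Choose $c_1\in(0,1]$ so that $|\phi_tz-\phi_{t'}z|\ge c|t-t'|$ for all $z$ whenever $|t-t'|\le2c_1$. Reveal $x$, and also $y_n'=\tau_n+e_n'$, where the $e'_n$ are new i.i.d. errors with a regular density supported in $[-c_1,c_1]$. Implicit differentiation gives
$$D\tau_n(\theta)v=-Av(\tau_n)/r_\theta(x_n).$$
By (6), Lemma 1 applies to $\xi=(x_n,\tau_n)_{n\le m}$ with the operator $A_+=A_{[0,t_+]}$.

We next turn the filter into an estimator of $A\theta$. Let $\hat\tau_n$ minimize $|\phi_tx-\hat x_n|$ over $|t-y_n'|\le c_1$. Then $|\hat\tau_n-\tau_n|\le C|\hat x_n-x_n|$. For $t\in[0,t_-]$, take the index $n$ for which $y'_n$ is nearest to $t$, and set $\hat S(t)=n-T(\hat\tau_n)$. We have $|t-\tau_n|\le4$, and $A\theta$ is $C\varepsilon$-Lipschitz. Therefore
$$\int_0^{t_-}|\hat S-A\theta|^2\le C\sum_n|\hat x_n-x_n|^2+C\varepsilon^2m.\tag{7}$$

Write $A_-=A_{[0,t_-]}$ and $A_e=A_{[t_-,t_+]}$. Since $A_+^*A_+=A_-^*A_-+A_e^*A_e$,
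$$\operatorname{tr}\big[A_-(I+A_+^*A_+)^{-1}A_-^*\big]\ge\mathfrak d(A_+)-\mathfrak d(A_e)\ge\mathfrak d(A_{[0,m/2]})-\mathfrak d(A_e).\tag{8}$$
To bound the last term, cut $[t_-,t_+]$ into intervals of length $\ell=\varepsilon^{-2/3}$, the last possibly shorter. Approximate $A_ev$ on each interval by its value at the left endpoint. Because $\sum_iZ_i\le C$, the last listed property of $\mathfrak d$ gives
$$\mathfrak d(A_e)\le1+C(t_+-t_-)(\ell^{-1}+\varepsilon^2\ell^2)\le C(1+\varepsilon^{5/3}m).$$
Now combine Lemma 1 with (7) and (8). ∎

**Symbolic dynamics.** We use the following standard representation [3, 4, 5]. For a transitive $C^2$ Anosov flow there are a mixing subshift of finite type $(\Omega,\sigma)$, Hölder maps $\rho:\Omega\to(0,\infty)$ and $\pi:\Omega\to M$, and a Gibbs measure $\nu$, such that $\pi(\sigma\omega)=\phi_{\rho(\omega)}\pi(\omega)$. The map
$$(\omega,u)\mapsto\phi_u\pi(\omega),\qquad 0\le u<\rho(\omega),$$
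is onto $M$ and carries normalized $d\nu\,du$ to the SRB measure. The flow itself need not be mixing. If an event $E_1$ depends on coordinates $\le l$ and $E_2$ on coordinates $\ge l+n$, then
$$|\nu(E_1\cap E_2)-\nu(E_1)\nu(E_2)|\le Ce^{-\lambda n}\nu(E_1)\nu(E_2).\tag{9}$$
In particular, the lag-$n$ covariance of two Hölder functions is at most $Ce^{-\lambda n}$ times the product of their Hölder norms.

Apply this to $V_0$, and define $X:\Omega\to\mathbb R^K$ by
$$X_i(\omega)=\int_0^{\rho(\omega)}Z_i(\phi_u\pi\omega)\,du.$$
The coordinates of $X$ are nonnegative and bounded, and at most $C$ of them are nonzero at any $\omega$. Since $\mu$ is a smooth volume, $E_\nu X_i\asymp1/K$. It follows that
$$E|X|^2\ge c,\qquad|EX|^2\le C/K,\qquad EXX^*\le(C/K)I.\tag{10}$$
The last inequality uses $\langle v,X\rangle^2\le(\sum X_i)(\sum v_i^2X_i)$.

The Hölder norm of $X$ is at most a power of $m$. We may therefore fix $N=\lceil C\log m\rceil$ so that $X$ and $\pi$ vary by at most $m^{-10}$ on each cylinder on the coordinates $[-N,N]$, and so that the factor $Ce^{-\lambda N}$ in (9) is at most $m^{-10}$.

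Let $J=\lfloor m/(4L\max\rho)\rfloor\asymp K$. Given a fixed Lipschitz function $w$ supported in $[1/4,3/4]$, let $B(\omega)$ be the matrix with rows
$$b_j=\sum_lw(l/L-j)\,X(\sigma^l\omega),\qquad0\le j<J.$$
If $x=\phi_u\pi(\omega)$ and $t_l=\rho(\omega)+\dots+\rho(\sigma^{l-1}\omega)-u$, then
$$\varepsilon\langle X(\sigma^l\omega),v\rangle=Av(t_{l+1})-Av(t_l)\qquad(l\ge1).$$
Summation by parts and the Cauchy-Schwarz inequality give
$$\varepsilon^2\langle b_j,v\rangle^2\le\frac CL\sum_{jL<l\le(j+1)L}|Av(t_l)|^2.$$
The times $t_l$ that occur are uniformly separated and at most $m/4$. Summing over $j$ and using (6), we obtain
$$\mathfrak d(A_{[0,m/2]})\ge c\,\mathfrak d\big(\varepsilon\sqrt L\,B(\omega)\big).\tag{11}$$

*Proof of (3).* We show that, for a typical orbit, the rows $b_j$ are long and nearly orthogonal. Choose $w\not\equiv0$ with $w(1-t)=-w(t)$, with $w\ge0$ on $[0,1/2]$, and with $w=0$ on $[0.4,0.6]$.

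Replace $X$ by its conditional expectation given the coordinates $[-N,N]$. This preserves nonnegativity, boundedness and (10), and changes the right side of (11) by $o(1)$. The weights in each row sum to zero, so we may also replace $X\circ\sigma^l$ by $Y_l=X\circ\sigma^l-EX$.

By (10), $E|Y_l|^2\ge c$. If $|l-l'|\ge3N$, then $|E\langle Y_l,Y_{l'}\rangle|\le Cm^{-10}$ by (9). If $|l-l'|<3N$, then the two weights have a nonnegative product, and $E\langle Y_l,Y_{l'}\rangle\ge-|EX|^2$ because $X\ge0$. Thus
$$E|b_j|^2\ge cL-CLN/K-o(1)\ge cL/2.\tag{12}$$

For upper bounds, split each row into $3N$ sums according to the residue of $l$ modulo $3N$. Consider one such sum $U$, or two such sums $U,U'$ from different rows. All indices involved are at least $3N$ apart. By (9), the joint law of the terms is at most twice the product of their laws. Each sum has at most $L/N$ bounded centered terms, with covariance matrices at most $(C/K)I$. Computing under the product law gives
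$$E|U|^4\le C(L/N)^2,\qquad E\langle U,U'\rangle^2\le C(L/N)^2/K.$$
By Minkowski's inequality,
$$E|b_j|^4\le CN^2L^2,\qquad E\langle b_j,b_{j'}\rangle^2\le CN^2L^2/K\quad(j\ne j').\tag{13}$$

Put $H=BB^*/L$. Since $J\asymp K$, (12) and (13) give $E\operatorname{tr}H\ge cK$ and $E\operatorname{tr}(H+H^2)\le CN^2K$. The Cauchy-Schwarz inequality, applied to the eigenvalues of $H$, yields
$$E\,\mathfrak d(B/\sqrt L)\ge\frac{(E\operatorname{tr}H)^2}{E\operatorname{tr}(H+H^2)}\ge\frac{cK}{N^2}.$$
By (5), $\varepsilon\sqrt L\asymp1/\sqrt L$. Insert this bound in (11), and integrate Lemma 2 against $\mu\le4\mu_{F_\theta}$. The result is
$$E_\theta R_m^{\rm typ}(F_\theta)\ge\frac c{LN^2}-C\big(L^{-5/3}+m^{-1}\big),$$
which proves (3). ∎

*Proof of (4).* We construct an orbit that spends each block near a different closed orbit, so that the clock errors in different blocks are controlled by different coordinates of $\theta$.

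For each $i$, write $q_i=\phi_u\pi(\omega)$. Choose a periodic sequence $\omega^i$, of period at most $CN$, that agrees with $\omega$ on $[-N,N]$. The corresponding closed orbit crosses $\Sigma$ at a point where $\zeta_i=1$. Hence the sum of $X_i(\sigma^l\omega^i)$ over one period is at least $1$.

Join distinct indices $i,i'$ by an edge if $X_{i'}$ is nonzero somewhere on the $\sigma$-orbit of $\omega^i$, or vice versa. This graph has at most $CNK$ edges. By Turán's theorem it has an independent set $i_0,\dots,i_{J'-1}$ with $cK/N\le J'\le J$.

Since $\Omega$ is mixing, there is a sequence $\omega$ that, for every $j<J'$, agrees with $\omega^{i_j}$ on $[jL,(j+1)L]$ except for a bounded number of symbols at each end. Choose $w\ge0$ with $w=1$ on $[1/3,2/3]$. Keep the first $J'$ rows of $B(\omega)$ and the columns $i_0,\dots,i_{J'-1}$. The resulting matrix is within $Cm^{-8}$ of a diagonal matrix whose entries are at least $cL/N$.

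Now $\varepsilon L^{3/2}\asymp1$, so
$$\mathfrak d(\varepsilon\sqrt LB)\ge cJ'/N^2-o(1)\ge cK/N^3.$$
For $x=\pi(\omega)$, Lemma 2 and (11) give
$$E_\theta R_m(F_\theta,x)\ge \frac c{LN^3}-C\big(L^{-5/2}+m^{-1}\big).$$
This proves (4). ∎

*Proof of the last assertion.* Projection onto the convex hull of $M$ does not increase the error, so we may assume that the filter is bounded. Translation of a density is continuous in $L^1$. Hence, for fixed $m$, both risks of $F_g$ are continuous in $g$.

For each integer $n$, the set of $g\in\mathcal B$ for which the relevant risk is at most $nm^{-\alpha_k}/\log^4m$ for all $m\ge2$ is therefore closed. It has empty interior, because (2)–(4) were proved in every neighborhood of every interior point $g_0$. By Baire's theorem, some $g$ lies in none of these sets. ∎

## 3 Phase Drift

To match the lower bounds we need a small collection of model flows whose clocks drift slowly. An $\varepsilon$-net of vector fields is too large, since its logarithmic size is $\varepsilon^{-(d+1)/s}$. We show that accuracy $\varepsilon$ is needed only for return maps and return times, which are functions of $d$ variables.

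**Definition 3.** A *class* $\mathcal K$ is the set of all $C^s$ systems, with $C^s$ norm below a given integer, that lie in a sufficiently small open $C^1$ neighborhood of a given Anosov system.

By separability, countably many classes suffice to contain a $C^s$ neighborhood of every Anosov system on $M$, for every $s\ge2$. "Sufficiently small" means that common flow boxes exist and that the following standard facts hold with constants uniform over $\mathcal K$ (see [6, Chapters 5 and 6] and [15]). Here $\psi_t$ is the flow of $W\in\mathcal K$, and $\delta_1>0$ is small.

- **(H1)** If a $C^1$ curve $\gamma:\mathbb R\to M$ satisfies $|\gamma'-W(\gamma)|\le\varepsilon\le\delta_1$, then there are $w\in M$ and an increasing homeomorphism $\tau$ of $\mathbb R$ with $|\psi_{\tau(t)}w-\gamma(t)|\le C\varepsilon$ for all $t$.
- **(H2)** If $\tau$ is continuous, $\tau(0)=0$, and $|\psi_tw-\psi_{\tau(t)}w'|\le\delta_1$ for $|t|\le T$, then $|\psi_uw-w'|\le Ce^{-\lambda T}$ for some $|u|\le C|w-w'|$.
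- **(H3)** If $|w-w'|\le\delta_1$, then the local strong stable manifold of $w$ meets the local strong unstable manifold of some $\psi_uw'$ at a point $z$, with $|u|+|z-w|\le C|w-w'|$. These manifolds contract uniformly in forward and backward time, respectively.

For maps, (H3) holds with $u=0$, and (H1) says that every $\varepsilon$-pseudo-orbit is within $C\varepsilon$ of an orbit.

We also use the Kolmogorov-Tikhomirov bound [8]: a $C^s$-bounded family of functions on a disc or compact manifold of dimension $p$ has an $\varepsilon$-net, in the supremum norm, of logarithmic size at most $C\varepsilon^{-p/s}$.

**Proposition 1.** *Let $\mathcal K$ be a class of flows. For all small $\varepsilon$ there is a finite set $\mathcal W_\varepsilon\subset\mathcal K$, with $\log|\mathcal W_\varepsilon|\le C\varepsilon^{-d/s}$, that has the following property. For every $V\in\mathcal K$, with flow $\phi_t$, there are $W\in\mathcal W_\varepsilon$, with flow $\psi_t$, and maps $h:M\to M$ and $a:M\to\mathbb R$ such that*
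$$h(\phi_tx)=\psi_{t+\int_0^ta(\phi_ux)\,du}\,h(x),\qquad|h(x)-x|\le C\sqrt\varepsilon,\qquad|a|\le C\varepsilon.\tag{14}$$
*The function $a$ is Hölder continuous, with exponent and norm bound independent of $\varepsilon$.*

*Proof. Step 1: the net.* Fix small radii $r_1\ll r_2\ll r_3$ and a finite $r_1$-dense set of points $p_i$. Let $O_i$ be the ball of radius $2r_1$ about $p_i$. Let $\Sigma_i'\subset\Sigma_i$ be smooth discs of radii $r_2$ and $r_3$ centered at $p_i$, uniformly transverse to all fields in $\mathcal K$.

Choose the radii so that the following holds for every $V\in\mathcal K$. The map $(q,u)\mapsto\phi_uq$ is a chart on $\Sigma_i\times(-r_3,r_3)$. Each point of $O_i$ is $\phi_uq$ with $q\in\Sigma'_i$ and $|u|\le r_2$. Whenever $O_i$ meets $O_j$, each $q\in\Sigma_i'$ can be written as
$$q=\phi_{T^V_{ij}(q)}\big(P^V_{ij}(q)\big),\qquad P_{ij}^V(q)\in\Sigma_j,\quad|T^V_{ij}(q)|\le r_3/2.$$
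By the inverse function theorem, $P_{ij}^V$ and $T_{ij}^V$ are bounded in $C^s$.

Choose $\mathcal W_\varepsilon$ so that every $V\in\mathcal K$ has a $W\in\mathcal W_\varepsilon$ with
$$|V-W|\le\sqrt\varepsilon,\qquad|P^V_{ij}-P^W_{ij}|+|T_{ij}^V-T_{ij}^W|\le\varepsilon\quad\text{for all such }i,j.\tag{15}$$
This requires logarithmic size at most $C\varepsilon^{-(d+1)/(2s)}+C\varepsilon^{-d/s}\le C\varepsilon^{-d/s}$.

*Step 2: an approximate conjugacy.* Define $\Phi_i$ on $O_i$ by $\Phi_i(\phi_uq)=\psi_uq$ for $q\in\Sigma_i'$. These maps are bounded in $C^2$, and
$$D\Phi_i\,V=W\circ\Phi_i,\qquad|\Phi_i(x)-x|\le C\sqrt\varepsilon.$$
If $x=\phi_uq\in O_i\cap O_j$ with $q\in\Sigma'_i$, then
$$\Phi_j(x)=\psi_{u+T_{ij}^V(q)}P_{ij}^V(q),\qquad\Phi_i(x)=\psi_{u+T_{ij}^W(q)}P^W_{ij}(q).$$
So (15) gives $|\Phi_i-\Phi_j|\le C\varepsilon$ on overlaps.

Let $\chi_i$ be a smooth partition of unity subordinate to the $O_i$, and let $\Pi$ be the nearest-point projection onto $M$. Put $\Phi=\Pi\circ\sum_i\chi_i\Phi_i$. Since $\sum_iV\chi_i=0$, the derivative of $\sum_i\chi_i\Phi_i$ along $V$ at a point of $O_j$ is
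$$\sum_i(V\chi_i)(\Phi_i-\Phi_j)+\sum_i\chi_i\,W\circ\Phi_i=W\circ\Phi_j+O(\varepsilon).$$
Also, $D\Pi$ fixes tangent vectors at points of $M$. Hence $\Phi$ is bounded in $C^2$, and
$$|\Phi(x)-x|\le C\sqrt\varepsilon,\qquad|D\Phi\,V-W\circ\Phi|\le C\varepsilon.$$

*Step 3: shadowing.* Apply (H1) to $\gamma(t)=\Phi(\phi_tx)$, and write $p(t)=\psi_{\tau(t)}w$. Since $W$ does not vanish, there is a unique adjustment of $\tau(t)$ by $O(\varepsilon)$ after which
$$\langle p-\gamma,W(\gamma)\rangle=0.\tag{16}$$
By the implicit function theorem the adjusted $\tau$ is $C^1$, and
$$\tau'=\frac{\langle\gamma',W(\gamma)\rangle-\langle p-\gamma,DW(\gamma)\gamma'\rangle}{\langle W(p),W(\gamma)\rangle}=1+O(\varepsilon).\tag{17}$$
By (H2) with $T\to\infty$, together with (16), the curve $p$ is uniquely determined by $x$. Set $h(x)=p(0)$ and $a(x)=\tau'(0)-1$. Uniqueness gives $h(\phi_tx)=p(t)$ and $a(\phi_tx)=\tau'(t)-1$, which proves (14).

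Finally, let $r=|x-x'|$ be small. The curves $p$ belonging to $x$ and $x'$ stay within $\delta_1$ of each other for $|t|\le c\log(1/r)$. By (H2), there is a small $u$ with $|\psi_uh(x)-h(x')|\le Cr^\beta$, where $\beta\in(0,1]$ is fixed. Comparing (16) at $x$ and at $x'$ gives $|u|\le Cr^\beta$. Thus $h$ is uniformly Hölder. Since $\Phi$, $V$ and $W$ are bounded in $C^2$, (17) shows that $a$ is uniformly Hölder too. ∎

**Lemma 3.** *Fix $V\in\mathcal K$, with SRB measure $\mu$. Let $a$ be as in Proposition 1, and let $\bar a=\int a\,d\mu$. Then for $0\le t\le1/\varepsilon$,*
$$\int\Big|\int_0^t\big(a(\phi_ux)-\bar a\big)\,du\Big|^2d\mu(x)\le C_V\,\varepsilon\log^3(1/\varepsilon).$$

*Proof.* In the symbolic representation of $V$, let
$$f(\omega)=\int_0^{\rho(\omega)}\big(a(\phi_u\pi\omega)-\bar a\big)\,du.$$
This function has $\nu$-mean zero, is $O(\varepsilon)$, and has bounded Hölder norm. Its lag-$n$ covariance is thus at most $C\min(\varepsilon^2,e^{-\lambda n})$ in absolute value. So any sum of $n$ consecutive terms $f\circ\sigma^l$ has variance at most $Cn\varepsilon^2\log(1/\varepsilon)$.

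The Rademacher-Menshov inequality [13] states that, under such a linear variance bound, the second moment of the largest of the first $n$ partial sums obeys the same bound with an extra factor $C\log^2(2n)$. The inner integral in the lemma differs by $O(\varepsilon)$ from a partial sum with at most $C/\varepsilon$ terms. Since the law of $\omega$ has bounded density with respect to $\nu$, the result follows. ∎

## 4 Fitting Orbits in Blocks

The filter fits one model to the whole series, but restarts the model orbit in each block. This is the multiple shooting idea, used for chaotic data in [1]. The model and the block length are selected by a complexity penalty, as in [2]. Restarts are cheap because of the following property, which holds for maps and flows alike.

**Lemma 4.** *For each class $\mathcal K$ there is $\delta_0>0$ with the following property. Let $G$ be a map in $\mathcal K$, or the time-$v$ map of a flow in $\mathcal K$ with $1/2\le v\le2$. If $|G^nw-G^nw'|\le6\delta_0$ for $0\le n\le\ell$, then*
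$$\max_{0\le n\le\ell}|G^nw-G^nw'|\le C\big(|w-w'|+|G^\ell w-G^\ell w'|\big).$$

*Proof.* Let $\Delta$ be the sum in parentheses, and consider a flow. Take $z,u$ from (H3). For all $t\ge0$, both $|\psi_tz-\psi_tw|$ and $|\psi_{t+u}w'-\psi_tw'|$ are at most $C\Delta$. Hence $\psi_tz$ and $\psi_{t+u}w'$ stay within $C\delta_0$ of each other for $0\le t\le v\ell$, and so remain on a common local strong unstable manifold. Their distance at time $v\ell$ is at most $C\Delta$. By backward contraction, it is at most $C\Delta$ at all earlier times. For maps the argument is the same, with $u=0$. ∎

**Smoothing Algorithm S.** The inputs are $M$, the noise bound $\delta$, and the data. For sequences in $\mathbb R^D$, write $\|z\|_\infty=\max_n|z_n|$ and $\|z\|^2=\sum_n|z_n|^2$.

*Models.* Enumerate the countably many classes of Section 3, over all $s\ge2$, as $\mathcal K_1,\mathcal K_2,\dots$. For each $\mathcal K_i$ and each sufficiently small $\varepsilon=2^{-j}$, define a finite set $\mathcal G_{ij}$ as follows.

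- For a class of maps, take an $\varepsilon$-net of $\mathcal K_i$, in the supremum norm, of least cardinality.
- For a class of flows, take the time-$v$ maps of the fields in $\mathcal W_\varepsilon$, for all $v\in\varepsilon^2\mathbb Z\cap[1/2,2]$.

In both cases $\log|\mathcal G_{ij}|\le C_i\varepsilon^{-d/s}$. Give each $G\in\mathcal G_{ij}$ the weight $p(G)=2^{-i-j}/|\mathcal G_{ij}|$, counting repeated models separately.

*Candidates.* For each $G$ and each $\ell\le m$, fix a maximal $1/m$-separated set $\mathcal N(G,\ell)$, in $\|\cdot\|_\infty$, of $G$-orbit segments of length $\ell$. Let $Q(G)$ be the largest number of elements of any one of these sets in a $\|\cdot\|_\infty$-ball of radius $3\delta$.

Given $1\le L\le m$, cut $\{1,\dots,m\}$ into blocks of length $L$, the last possibly shorter. A *candidate* $z$ of type $(G,L)$ is a sequence whose restriction to each block lies in the corresponding $\mathcal N(G,\ell)$. Its *cost* is
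$$\kappa(z)=\log\frac m{p(G)}+\lceil m/L\rceil\log Q(G).$$

*Output.* Among candidates with $\|z-y\|_\infty\le2\delta$, choose one that minimizes
$$\|y-z\|^2+4\delta^2\kappa(z),\tag{18}$$
breaking ties by a fixed enumeration. If there is no such candidate, output $y$.

By the definition of $Q$, every sequence $\mathbf x=(x_1,\dots,x_m)$ satisfies
$$\sum_{z:\ \|z-\mathbf x\|_\infty\le3\delta}e^{-\kappa(z)}\le1.\tag{19}$$
In particular, only finitely many admissible candidates have cost below any given level, so the minimum in (18) is attained.

**Theorem 2.** *Every Anosov system has a $C^s$ neighborhood $\mathcal U$ and a number $\delta_0>0$ with the following property. If the errors are independent, have mean zero, and satisfy $|e_n|\le\delta\le\delta_0$, then for every $F\in\mathcal U$ and $m\ge2$, Smoothing Algorithm S satisfies*
$$R_m^{\max}(F)\le C\,m^{-\alpha_1}\qquad\text{(maps)},\tag{20}$$
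$$R_m^{\rm typ}(F)\le C_F\,m^{-\alpha_2}\log^3m\qquad\text{(flows)},\tag{21}$$
$$R_m^{\max}(F)\le C\,m^{-\alpha_3}\log m\qquad\text{(flows)}.\tag{22}$$
*The constants depend on $\mathcal U$ and $\delta$, and $C_F$ may also depend on $F$.*

*Proof.* Let $\mathbf x$ be the true orbit segment. The output is always within $3\delta$ of $\mathbf x$, so it suffices to consider large $m$. Suppose that $z^*$ is a nonrandom candidate with $\|z^*-\mathbf x\|_\infty\le\delta$. Then $z^*$ is always admissible in (18). We claim that
$$E\|\hat x-\mathbf x\|^2\le2\|z^*-\mathbf x\|^2+8\delta^2\kappa(z^*).\tag{23}$$

Put $\Xi(z)=2\langle e,z-\mathbf x\rangle-\frac12\|z-\mathbf x\|^2$. Hoeffding's lemma gives $E\exp(\Xi(z)/(4\delta^2))\le1$. By (19) and Jensen's inequality,
$$E\sup_{\|z-\mathbf x\|_\infty\le3\delta}\big[\Xi(z)-4\delta^2\kappa(z)\big]\le0.$$
Minimality in (18) implies
$$\tfrac12\|\hat x-\mathbf x\|^2\le\big[\Xi(\hat x)-4\delta^2\kappa(\hat x)\big]+\|z^*-\mathbf x\|^2-2\langle e,z^*-\mathbf x\rangle+4\delta^2\kappa(z^*).$$
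Taking expectations proves (23).

Choose $\mathcal U$ inside one class $\mathcal K_i$, and take $\delta_0$ from Lemma 4. Let $G\in\mathcal G_{ij}$ and $\varepsilon=2^{-j}$. By Lemma 4, distinct elements of $\mathcal N(G,\ell)$ in a ball of radius $3\delta$ have pairs of endpoints that are $c/m$-separated in $M\times M$. Hence $Q(G)\le(Cm)^{2D}$.

Now let $z$ be any sequence that is a $G$-orbit on each block of length $L$, with $\|z-\mathbf x\|_\infty\le\delta/2$. Rounding $z$ to a candidate and applying (23) gives
$$R_m(F,x)\le C\Big(\frac{\|z-\mathbf x\|^2}m+\frac{\varepsilon^{-d/s}}m+\frac{\log m}L\Big).\tag{24}$$
In case $k$ we choose $\varepsilon\asymp m^{-k\alpha_k/2}$, so that the middle term is of order $m^{-\alpha_k}$.

*Maps ($k=1$).* Choose $G$ within $\varepsilon$ of $F$. The true orbit is an $\varepsilon$-pseudo-orbit of $G$, so it is within $C\varepsilon$ of a $G$-orbit $z$. Taking $L=m$ in (24) proves (20).

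*Flows.* Take $W,h,a$ from Proposition 1, and let $G=\psi_v$. On a block that begins at time $n$, put $z_{n+l}=\psi_{vl}h(x_n)$. By (14),
$$|z_{n+l}-x_{n+l}|\le C\sqrt\varepsilon+C\Big|\int_0^l\big(1+a(\phi_ux_n)-v\big)\,du\Big|.\tag{25}$$

For an arbitrary orbit ($k=3$), take $v=1$ and $L=\lceil\varepsilon^{-2/3}\rceil$. The right side of (25) is at most $C\varepsilon^{1/3}$, which is less than $\delta/2$ for large $m$. Since $\varepsilon^{2/3}\asymp m^{-\alpha_3}$, (24) gives (22).

For a typical orbit ($k=2$), take $v$ within $\varepsilon^2$ of $1+\bar a$, and $L=\lfloor c_2/\varepsilon\rfloor$. The right side of (25) is at most $C\sqrt\varepsilon+Cc_2$. If $c_2\le1$ is small enough, this is less than $\delta/2$ for every $x$ and all large $m$, so (24) applies. When $x$ has law $\mu_F$, so does each $x_n$. By Lemma 3, the mean square of (25) is then at most $C_F\,\varepsilon\log^3(1/\varepsilon)$. Since $\varepsilon\asymp m^{-\alpha_2}$, integrating (24) gives (21). ∎

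**Corollary 1.** *Let $\mathcal U$ be a sufficiently small $C^s$ neighborhood of a $C^\infty$ Anosov system that preserves a smooth volume. Let the errors be i.i.d., with a regular density of mean zero and sufficiently small support. Consider the supremum of those $\alpha$ for which some filter has risk $O(m^{-\alpha})$ for each $F\in\mathcal U$. For maps this supremum is $\alpha_1$, for either risk. For flows it is $\alpha_2$ for $R^{\rm typ}_m$ and $\alpha_3$ for $R_m^{\max}$.*

*Proof.* Combine Theorem 2 with the last assertion of Theorem 1. ∎

## 5 Example: Geodesic Flows and Toral Automorphisms

The geodesic flow of a closed negatively curved surface and a hyperbolic automorphism of the 2-torus both preserve a smooth volume, and both have $d=2$. Suppose that the true system is an unknown small $C^2$ perturbation of one of them, with noise as in Corollary 1. The optimal exponent is then $2/3$ for the map, $1/2$ for a typical orbit of the flow, and $2/5$ for the worst orbit of the flow.

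The constant-roof suspension of the automorphism has the same two exponents as the geodesic flow. Mixing of the reference flow therefore plays no part.

## 6 Concluding Remarks

(1) The difference between discrete and continuous time suggested in [10] is real, and the extra dimension of a flow does not explain it. A map in dimension $d+1$ has exponent $2s/(2s+d+1)$, which exceeds $\alpha_2$ because $d\ge2$. In terms of exponents, a $C^s$ flow behaves like a regression problem on a cross-section with smoothness $s/2$ for typical orbits, and $s/3$ for the worst orbit.

(2) Smoothing Algorithm S is not told the smoothness $s$, the type of system, or whether the orbit is typical. It does use $M$ and $\delta$, and it is not computationally practical. We have not shown that any fast algorithm attains these rates.

(3) The logarithmic gaps in the bounds for flows remain. The lower bounds use a regular error density and a volume-preserving reference system, so they do not cover uniformly distributed errors or attractors of fractional dimension. The optimal exponents in those cases are not determined here.
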